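# The Value of a Noisy Edge Prior for High-Dimensional Causal Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edge-specific priors are used to stabilize causal discovery, but it is not known how many samples a given prior saves. We answer this question for ordering recovery in linear Bayesian networks with bounded covariance spectrum, bounded kurtosis, and a fixed gap $\tau$ between the best ordering score and all others at each step. A known upstream block may have any internal structure, and every other node has at most $d$ parents. The prior gives each pair an independent score from one of two known distributions, according to whether the pair is adjacent. For every such prior, the minimax sample size is

$$\min\{d,\ (d/\bar\eta)^{1-1/k}\}$$

up to logarithmic factors. Here $\bar\eta$ is the mean calibrated inclusion probability of a true edge, and $k$ is an explicit integer determined by the spectrum and the gap. The result covers all gaps below an explicit bound, apart from a discrete set. Thus a prior that reveals any fixed fraction of the edges at random matches the oracle rate, whereas a prior that flips a fixed fraction of all pairs matches the rate with no prior. The upper bound is attained in polynomial time and extends to ordinary equal-variance networks with a layerwise gap. The matching lower bound uses the upstream block.

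## 1 INTRODUCTION

Partial knowledge of a causal graph often comes as a score for each possible edge, supplied by an expert, a language model, or a related dataset. Hwang et al. [2026] proposed Probabilistic Edge Modulation (PEM) to use such scores in linear Bayesian networks (LBNs). They argue that an informative prior eases the diagonal precision comparisons that determine the ordering. Their bound on the failure probability, however, does not involve the quality of the prior.

This leaves the central question open. Which priors reduce the number of samples needed to find a causal ordering, and by how much?

We show that a single number decides the answer. Convert the scores into calibrated inclusion probabilities, and let $\bar\eta$ be their mean on true edges. The prior then acts like an exact list of $m=d/\bar\eta$ candidate parents per node, even when it misses most of the true parents. Table 1 gives examples.

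**Table 1:** Minimax sample size for ordering $p$ nodes under Assumptions 1 and 2, up to logarithmic factors.

| Prior | Order of $m$ | Sample size |
|---|---|---|
| None | $p$ | $\min\{d,p^{1-1/k}\}$ |
| Every pair flipped with fixed probability in $(0,1/2)$ | $p$ | $\min\{d,p^{1-1/k}\}$ |
| Exact skeleton | $d$ | $d^{1-1/k}$ |
| Each edge revealed with fixed probability, no false edges | $d$ | $d^{1-1/k}$ |
| Edges listed with probability $\alpha$, non-edges with probability $\alpha_0\le\alpha$ | $\min\{p,\ d/\alpha+p\alpha_0/\alpha^2\}$ | $\min\{d,m^{1-1/k}\}$ |

Our contributions are as follows, under the prior model of Section 3 and the assumptions of Section 5.

- **A minimax rate for each prior.** The lower bound holds separately for every pair of score distributions, and it has the same exponent as the upper bound.
- **Polynomial-time estimation.** The estimator needs only fourth moments. It can order nodes from fewer samples than they have parents, without identifying those parents.
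- **Robustness to omissions.** The guarantee survives if $\sqrt m$ parents of each node are also scored as non-edges.
- **Networks without an upstream block.** The upper bound holds for equal variances and for the backward criterion of PEM. For sufficiently sparse equal-variance networks and small gaps, priors with a fixed flip rate change the sample size by at most a constant factor.

Two ideas drive the proofs. The estimator finds the few influential coordinates from the data and treats the prior as a random sample of the remaining ones. The lower bound replaces each hidden candidate parent by a channel that occasionally reveals a parity, which reduces the problem to percolation.

## 2 BACKGROUND

**Linear Bayesian Network.** Let $X=BX+\epsilon\in\mathbb R^p$. The errors are independent and centered, and $B$ is supported on a DAG $G$ with node set $V$. Write $\Sigma$ for the covariance of $X$. We observe $n$ independent samples.

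A known set $Z\subset V$, possibly empty, is *upstream*: no edge enters $Z$ from outside. It may represent background covariates whose mutual dependence is not of interest. The task is to order $V\setminus Z$.

**Ordering-based LBN Learning.** For $j\notin A$, define the diagonal precision

$$f_j(A)=\big[(\Sigma_{A\cup\{j\},A\cup\{j\}})^{-1}\big]_{j,j}.$$

This is the reciprocal of the residual variance in the linear regression of $X_j$ on $X_A$, so it is nondecreasing in $A$. Forward methods repeatedly append the node with the largest score given the nodes already placed [Chen et al., 2019, Park, 2020]. Backward methods, including PEM, repeatedly delete the node with the smallest score given the other remaining nodes [Ghoshal and Honorio, 2018].

**Polynomial Approximation.** Fix $0<a<b$ and put

$$\tau_r=\Big(\frac1a-\frac1b\Big)\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^{r}.$$

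A classical result of Chebyshev [Achieser, 1956] states that the best uniform approximation of $1/x$ on $[a,b]$ by a polynomial of degree at most $r$ has error $\tau_r/2$. The error takes the values $\pm\tau_r/2$ alternately at $r+2$ points. Throughout, the gap $\tau$ and the integer $k$ satisfy

$$\tau_k<\tau<\tau_{k-1},\qquad k\ge2. \tag{1}$$

Thus $k$ is the least degree at which polynomial approximation resolves the gap.

## 3 PRIOR INFORMATION MODELING

**Edge-specific Scores.** The network is fixed first. Each unordered pair $\{j,\ell\}\not\subseteq Z$ then receives a score $Y_{j,\ell}$. The score has law $Q_1$ if the pair is adjacent in $G$ and law $Q_0$ otherwise. Scores are independent of one another and of the samples. The laws are known and otherwise arbitrary, with densities $q_1,q_0$ relative to a common measure.

**Calibrated Inclusion Strengths.** Define

$$\eta(y)=\frac{d\,q_1(y)}{d\,q_1(y)+p\,q_0(y)},\qquad \bar\eta=\mathbb E_{Q_1}\eta(Y),\qquad m=\frac d{\bar\eta}. \tag{2}$$

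The quantity $\eta(y)$ is the posterior probability of an edge at prior odds $d/p$. It plays the role of the inclusion strength in PEM. The Cauchy–Schwarz inequality gives $d\le m\le d+p$.

**From Scores to Lists.** Let $\alpha(t)=Q_1(\eta\ge t)$. Then

$$\bar\eta=\int_0^1\alpha(t)\,dt\le\frac{\bar\eta}2+\log(2/\bar\eta)\sup_t t\alpha(t),$$

so we can fix $t\in(0,1]$ with

$$t\,\alpha(t)\ge\frac{\bar\eta}{3\log(2/\bar\eta)}. \tag{3}$$

The *list* of node $j$ is $\{\ell:\eta(Y_{j,\ell})\ge t\}$. Put $\alpha=\alpha(t)$ and $\alpha_0=Q_0(\eta\ge t)$. The list is defined by an upper level set of the likelihood ratio, so

$$\alpha_0\le\alpha,\qquad p\alpha_0\le d\alpha(1-t)/t. \tag{4}$$

## 4 PRIOR-MODULATED ORDERING

Let $[a,b]$ contain the spectrum of $\Sigma$, let $K$ be the kurtosis bound of Assumption 1 below, and let $\delta\in(0,1/2)$ be the failure probability. Put $\varrho=(b-a)/2$ and

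$$M=\varrho^{-1}\big(\Sigma-\tfrac{a+b}2I\big),\qquad \|M\|\le1.$$

Write the best degree-$k$ approximation of $1/x$ as $\sum_{i=0}^kc_i\{(x-\frac{a+b}2)/\varrho\}^i$.

**Sample and List Splitting.** Let $R=\lceil8\log(3kp^3/\delta)\rceil$. Split the samples into $k^2R$ batches of size $n_0=\lfloor n/(k^2R)\rfloor$. Each batch gives an unbiased estimate $\widehat M$ of $M$ through its second-moment matrix.

Define $\alpha'$ by $1-(1-\alpha')^{k^2R}=\alpha$, and put $\omega=1/\alpha'\le k^2R/\alpha$. Split each list into $k^2R$ sublists as follows. For each listed node, draw independent $\mathrm{Bern}(\alpha')$ membership indicators, conditioned on at least one success.

**Thresholds.** Set

$$\gamma=\frac{\tau-\tau_k}5,\qquad \zeta=\min\Big\{1,\frac{\gamma}{5k\sum_{i\ge1}|c_i|}\Big\},\qquad \kappa=\frac{Kb^2}{\varrho^2},\qquad \bar N=d+\frac{2p\alpha_0}\alpha+R,$$

$$\lambda_1^2=\frac{4\kappa}{n_0},\qquad \Gamma^2=\frac{44\,\omega(1+\bar N\lambda_1^2)}{\zeta^2},\qquad \lambda_i=\lambda_1\Gamma^{i-1}.$$

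To ignore the prior, use empty lists with $\omega=1$ and $\bar N=0$.

**Algorithm 1** (Modulated score $\widehat f_j(A)$). All vectors, matrices and sublists are restricted to $A\cup\{j\}$.

1. Set $H_0=\{j\}$.
2. For $i=1,\dots,k$:
   - Compute $R$ copies of $\widehat x_i=\widehat M_iW_{i-1}\widehat M_{i-1}\cdots W_1\widehat M_1e_j$. Every factor of every copy uses a preassigned batch or sublist that is used nowhere else in this call. The diagonal matrix $W_r$ equals $1$ on $H_r$, equals $\omega$ on the rest of its sublist, and is $0$ elsewhere.
   - Let $\bar x_i$ be the coordinatewise median of the copies.
   - Set $H_i=H_{i-1}\cup\{\ell:|\bar x_{i,\ell}|\ge2\lambda_i\}$.
3. Return $\widehat f_j(A)=c_0+\sum_{i=1}^kc_i\bar x_{i,j}$.

**Algorithm 2** (Ordering). Start from $A=Z$. Repeatedly append to $A$ a node $j\notin A$ that maximizes $\widehat f_j(A)$.

The weights $W_r$ carry the prior. Large coordinates are found from the data and kept whether or not they are listed. Each small listed coordinate is scaled up to represent the unlisted ones. Roughly, the variance starts at $1/n$ and grows by a factor $m/n$ in each of $k-1$ steps, which suggests the rate $n^k\approx m^{k-1}$.

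**Computational Complexity.** One score costs $O(np)$ arithmetic operations, since only products with data matrices are needed. The ordering costs $O(np^3)$.

## 5 HIGH-DIMENSIONAL MINIMAX THEORY

**Assumption 1 (Estimation Stability).** *The eigenvalues of $\Sigma$ lie in $[a,b]$, and $\mathbb E\langle z,X\rangle^4\le K(z^\top\Sigma z)^2$ for all $z$, where $K\ge3$. Every node outside $Z$ has at most $d$ parents, where $1\le d<p$.*

The moment condition holds whenever every error has kurtosis at most $K$. Out-degrees are unrestricted.

**Assumption 2 (Structural Separation).** *The nodes outside $Z$ have a topological ordering $\pi$ such that, with $A_r=Z\cup\{\pi_1,\dots,\pi_{r-1}\}$,*

$$f_{\pi_r}(A_r)\ge f_{\pi_{r'}}(A_r)+\tau\qquad\text{for all }r'>r.$$

No minimum edge weight is assumed. Put $L=\log(2p/\delta)$.

**Theorem 5.1 (Upper Bound).** *Suppose that (1) and Assumptions 1 and 2 hold. There is $C=C(a,b,\tau,K)$ such that, for every $(Q_0,Q_1)$, Algorithm 2 returns $\pi$ with probability at least $1-\delta$ whenever*

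$$n\ge C\min\{dL,\ L^{2k-1}m^{1-1/k}\}. \tag{5}$$

*The prior is ignored when the first term is the smaller one. The conclusion still holds if up to $\sqrt m$ parents of each node, chosen before the scores are drawn, are scored from $Q_0$.*

**Theorem 5.2 (Lower Bound).** *Suppose that (1) holds. There are $c,d_*>0$, depending only on $a,b,\tau$, with the following property. Let $p>d\ge d_*$, let $(Q_0,Q_1)$ be arbitrary, and let*

$$n\le c\min\{d,\ m^{1-1/k}\}.$$

*Then any procedure based on the samples and scores fails to return a topological ordering, with probability at least $1/3$, on some Gaussian network satisfying Assumptions 1 and 2. That network has $|Z|=p-2$, and every edge into its other two nodes has weight at least $c/\sqrt d$ in absolute value.*

**Benefit of Informative $\eta$.** Up to logarithms, the two theorems show that ordering needs fewer than $d$ samples exactly when

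$$\bar\eta\gg d^{-1/(k-1)}.$$

In particular, a prior can be useful even when the fraction of edges it reveals tends to zero.

It matters that the missing edges are random. If $s\ge d_*$ parents per node may be omitted deliberately, even an otherwise exact skeleton leaves a lower bound of order $\min\{s,p^{1-1/k}\}$. To see this, apply Theorem 5.2 with in-degree $s$ and $Q_1=Q_0$. For $p\ge d^2$, hiding a chosen one percent of the allowed $d$ parents therefore forces order $d$ samples. Hiding a random 99 percent leaves the oracle exponent unchanged.

The upper bound also covers two standard classes.

**Corollary 5.3 (No Upstream Block).** *Let $Z=\emptyset$, and suppose that (1) and Assumption 1 hold. Under (5), a topological ordering can be found with probability at least $1-\delta$ in $O(np^3)$ operations in either of the following cases.*

*(i) All errors have the same unknown variance $\sigma^2$. Let $A_0=\emptyset$, and let $A_{r+1}$ be the set of nodes with all parents in $A_r$. Assume $f_\ell(A_r)\le\sigma^{-2}-\tau$ for all $r\ge0$ and $\ell\notin A_{r+1}$.*

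*(ii) The scores describe adjacency in the moralized graph, whose maximum degree is at most $d$. For some topological ordering and $T_r=\{\pi_1,\dots,\pi_r\}$, assume $f_\ell(T_r\setminus\{\ell\})\ge f_{\pi_r}(T_{r-1})+\tau$ for all $r$ and $\ell\in T_{r-1}$.*

The gap in case (ii) is the one used in the consistency proof of Hwang et al. [2026, Appendix D.2].

**Proposition 5.4 (Weak Priors under Equal Variances).** *There is $\tau_*(a,b)>0$ such that the following holds for $\tau\le\tau_*$ and $d\ge2$. If*

$$n\le(d-1)\log\frac{p}{40\,d^2\{1+\chi^2(Q_1\|Q_0)\}^2},$$

*then every procedure fails with probability at least $1/3$ on some Gaussian network in the class of Corollary 5.3(i).*

A fixed flip rate gives bounded $\chi^2$. For such priors and $d\le p^{1/2-\varepsilon}$, the equal-variance sample size is therefore of order $d\log p$ for large $p$, as it is without a prior.

## 6 CONCLUSION

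Under Assumptions 1 and 2, the value of an independently scored edge prior for causal ordering is determined, up to logarithms, by its mean calibrated probability on true edges. A polynomial-time reweighting scheme attains that value.

The results concern orderings and do not recover parent sets. They treat $a,b,\tau$ as fixed and require known score distributions. The lower bound for an arbitrary prior uses a dense upstream block. When every node is sparse, scores on other pairs may carry additional information, and the exact rate for each prior remains open. The largest number of deliberate omissions that can be tolerated at no cost is also open.

# Supplementary Material

## A EXISTING APPROACHES

Guarantees for LBN learning are usually based on sparse regression or precision estimation. Gao et al. [2022] and Daskalakis et al. [2025] obtain ordering guarantees of order $d\log(p/d)$ by subset search, without priors. Hwang et al. [2026] need order $d_M^2\log p$ samples for graph recovery with sub-Gaussian errors, where $d_M$ is the moral degree, and a power of $p$ under moment conditions. Shan and Zhou [2026] learn how far to trust an imperfect prior. Scutari et al. [2026] study the data needed to overturn a wrong one. Scarlett et al. [2013] quantify the value of prior information for support recovery. To our knowledge, none of these gives a minimax rate for ordering as a function of the prior.

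The closest technical work is Kong and Valiant [2018]. They estimate a residual variance to accuracy $\gamma$ from $p^{1-1/\Theta(\log(1/\gamma))}$ samples under a bounded condition number, and prove a lower bound of the same form. Approximating the inverse by a polynomial and estimating its terms without bias is their idea. They do not consider side information. For identity covariance, the competition between sparse and dense rates appears in Ingster et al. [2010] and Verzelen and Gassiat [2018].

Keeping large coordinates and sampling small ones is the principle of fast randomized iteration [Lim and Weare, 2017]. In our setting the sampling is done by the prior, on an unknown support. The lower bound uses the duality between approximation and moment matching [e.g., Cai and Low, 2011], information percolation [Polyanskiy and Wu, 2020, Abbe and Boix-Adserà, 2020], and $\chi^2$ comparison of channels [Makur and Polyanskiy, 2018]. The versions that we need are proved below.

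## B PROOF FOR THEOREM 5.1 AND COROLLARY 5.3

### B.1 PRELIMINARIES

Fix a node $j$ and a deterministic set $A\not\ni j$ containing at most $d$ nodes whose score with $j$ has law $Q_1$.

**Lemma B.1.** *The sublists of $j$ within $A$ have the following joint law. A random set $N\subseteq A$ is drawn, which contains every node scored from $Q_1$. Given $N$, each sublist contains each element of $N$ independently with probability $\alpha'$. Moreover, $\Pr(|N|>\bar N)\le e^{-R}$.*

*Proof.* Put each $Q_0$-scored node in $N$ independently with probability $\alpha_0/\alpha$. A node then belongs to some sublist with probability $\alpha$ or $\alpha_0$, as required. Conditionally on this event, its membership pattern has the law prescribed in Section 4. Finally, a binomial variable $U$ with mean $\mu$ satisfies $\mathbb Ee^U\le e^{2\mu}$, so $\Pr(U>2\mu+R)\le e^{-R}$. ∎

Condition on $N$ with $|N|\le\bar N$. If the prior is ignored, take $N=\emptyset$. Let $D_i$ be the coordinate projection onto $N\cup H_i$, and define

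$$y_0=e_j,\qquad x_i=My_{i-1},\qquad y_i=D_ix_i.$$

These vectors have norm at most one, and $x_i$ depends only on $N,H_1,\dots,H_{i-1}$.

**Lemma B.2.** *Condition also on the rounds before round $i$. Suppose that for every $r<i$,*

$$|H_r|\le3\lambda_1^{-2},\qquad |x_{r,\ell}|\le3\lambda_r\quad(\ell\notin H_r). \tag{6}$$

*Then each copy in round $i$ satisfies $\mathbb E\widehat x_i=x_i$ and $\operatorname{Var}\langle z,\widehat x_i\rangle\le\lambda_i^2/4$ for all $\|z\|\le1$.*

*Proof.* The factors are independent, with $\mathbb E\widehat M=M$ and $\mathbb EW_r=D_r$. This gives the mean. Assumption 1 and the Cauchy–Schwarz inequality give

$$\operatorname{Var}\langle z,\widehat My\rangle\le\frac\kappa{n_0}\|y\|^2=\frac{\lambda_1^2}4\|y\|^2. \tag{7}$$

We use induction on the partial products $\widehat x_r$ of the copy. Equation (7) settles $r=1$. If the claim holds at $r$, then $\mathbb E\widehat x_{r,\ell}^2\le x_{r,\ell}^2+\lambda_r^2/4$ for every $\ell$. By (6),

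$$\operatorname{Var}\langle z,W_r\widehat x_r\rangle=\operatorname{Var}\langle D_rz,\widehat x_r\rangle+(\omega-1)\sum_{\ell\in N\setminus H_r}z_\ell^2\,\mathbb E\widehat x_{r,\ell}^2\le10\,\omega\lambda_r^2.$$

Also,

$$\mathbb E\|W_r\widehat x_r\|^2\le\omega+(3\lambda_1^{-2}+\omega\bar N)\lambda_r^2/4.$$

The law of total variance, (7), and $\|Mz\|\le1$ now yield

$$\operatorname{Var}\langle z,\widehat x_{r+1}\rangle\le10\,\omega\lambda_r^2+\omega(1+\bar N\lambda_1^2)\lambda_r^2\le\Gamma^2\lambda_r^2/4.\qquad∎$$

Let $S$ be the support of the regression of $X_j$ on $X_A$, and put $h=\lfloor k/2\rfloor$.

**Lemma B.3.** *Suppose that*

$$\lambda_k\le\zeta,\qquad 3\sqrt s\,\lambda_h\le\zeta. \tag{8}$$

*With conditional probability at least $1-kpe^{-R/8}$,*

$$\widehat f_j(A)\le f_j(A)+\tau_k/2+\gamma,$$

*and, if $|S\setminus N|\le s$, also $\widehat f_j(A)\ge f_j(A)-\tau_k/2-\gamma$.*

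*Proof.* Suppose that (6) holds before round $i$. By Lemma B.2 and Chebyshev's inequality, a coordinate of a copy misses its mean by more than $\lambda_i$ with probability at most $1/4$. Hoeffding's inequality then gives

$$\|\bar x_i-x_i\|_\infty\le\lambda_i$$

except with probability $pe^{-R/8}$.

On this event, $|x_{i,\ell}|\le3\lambda_i$ outside $H_i$, and $|x_{i,\ell}|\ge\lambda_i$ on $H_i\setminus H_{i-1}$. Hence $|H_i\setminus H_{i-1}|\le\lambda_i^{-2}$. Since $\Gamma\ge2$ and $\lambda_1\le1$, condition (6) holds for $r=i$. Assume from now on that all $k$ rounds succeed.

Let $D$ be the projection onto $N\cup H_k$. As $|H_k\setminus H_i|\le2\lambda_{i+1}^{-2}$,

$$\|(D-D_i)x_i\|\le3\sqrt2/\Gamma\le\zeta.$$

The identity

$$(DM)^ie_j-y_i=DM\{(DM)^{i-1}e_j-y_{i-1}\}+(D-D_i)x_i \tag{9}$$

gives $\|(DM)^ie_j-y_i\|\le i\zeta$ for $i\le k$. Write $\mu_i(D)=e_j^\top(DM)^ie_j$. Since $x_{i,j}=y_{i,j}$,

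$$|\bar x_{i,j}-\mu_i(D)|\le(k+1)\zeta. \tag{10}$$

The principal submatrix of $\Sigma$ on $N\cup H_k$ has spectrum in $[a,b]$. Therefore $\sum_ic_i\mu_i(D)$ is within $\tau_k/2$ of $f_j((N\cup H_k)\setminus\{j\})$, which is at most $f_j(A)$. This proves the upper bound.

Now suppose $|S\setminus N|\le s$, and let $D'$ be the projection onto $N\cup H_k\cup S$. Then $\sum_ic_i\mu_i(D')$ is within $\tau_k/2$ of $f_j(A)$. For $i\le h$, condition (8) gives $\|(D'-D_i)x_i\|\le2\zeta$. Applying (9) to $D'$ shows that

$$\|(D'M)^ie_j-(DM)^ie_j\|\le3h\zeta\qquad(i\le h).$$

Every $1\le r\le k$ can be written as $i+i'+1$ with $0\le i,i'\le h$. For such a decomposition,

$$\mu_r(D)=\langle(DM)^ie_j,\ M(DM)^{i'}e_j\rangle,$$

and the same holds for $D'$. Thus $|\mu_r(D')-\mu_r(D)|\le6h\zeta\le3k\zeta$. Together with (10) and the definition of $\zeta$, this proves the lower bound. ∎

### B.2 PROOF OF THEOREM 5.1

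We first verify (8). Constants $C'$ below depend only on $a,b,\tau,K$.

If the prior is ignored, take $s=d$. Then $\Gamma$ is constant, so $n_0\ge C'd$ suffices.

Otherwise $m^{1-1/k}\le d$, and we take $s=\sqrt m$. Equations (3) and (4) give $\bar N\le2d/t+R$ and

$$\omega\le C'L^2m/d\le C'L^2m^{1/k},\qquad \omega\bar N\le C'L^3m.$$

Suppose $n_0\ge C_1L^{2k-2}m^{1-1/k}$ with $C_1\ge1$. Then $\Gamma^2\le C_2L^2m^{1/k}$, where $C_2\ge1$ does not depend on $C_1$. Consequently,

$$\lambda_k^2\le\frac{4\kappa C_2^{k-1}}{C_1},\qquad s\lambda_h^2\le\frac{4\kappa C_2^{h-1}}{C_1}\,m^{h/k-1/2}.$$

Since $h\le k/2$, condition (8) holds for large $C_1$. In both cases, (5) provides the required $n_0$.

Apply Lemmas B.1 and B.3 to the at most $p^2$ deterministic pairs $(j,A_r)$ with $j\notin A_r$. Every neighbor of $j$ in $A_r$ is a parent of $j$, so there are at most $d$ of them. All conclusions hold together with probability at least $1-\delta$.

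For $j=\pi_r$, the regression on $X_{A_r}$ is supported on the parents of $j$, so $|S\setminus N|\le s$. Assumption 2 gives, for every $r'>r$,

$$\widehat f_{\pi_r}(A_r)-\widehat f_{\pi_{r'}}(A_r)\ge\tau-\tau_k-2\gamma>0.$$

By induction, the algorithm visits exactly the sets $A_r$ and returns $\pi$. ∎

### B.3 PROOF OF COROLLARY 5.3

(i) Here $\sigma^2=\min_j\Sigma_{j,j}$. For large $C$, medians of the batch second moments give an estimate with $|\widehat\sigma^{-2}-\sigma^{-2}|\le\gamma$, except with probability $pe^{-R/8}$.

At each step, append all nodes with $\widehat f_j(A)\ge\widehat\sigma^{-2}-\tau/2$. A node in $A_{r+1}\setminus A_r$ has $f_j(A_r)=\sigma^{-2}$, and its regression is supported on its parents. Since $\tau_k/2+2\gamma<\tau/2$, Lemma B.3 shows that exactly these nodes are appended. The total failure probability is at most $3kp^3e^{-R/8}\le\delta$.

(ii) Repeatedly delete the node with the smallest estimated score given the other remaining nodes. Each $T_r$ is ancestral, so the regression of $X_j$ on the rest of $T_r$ is supported on moral neighbors of $j$. Both bounds of Lemma B.3 apply to every pair $(j,T_r\setminus\{j\})$, and the induction of Section B.2 finishes the proof. ∎

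## C PROOF FOR THEOREM 5.2

Constants in this section depend only on $a,b,\tau$. Choose $a<a_0<a'<b'<b$ so that the quantity $\tau'_{k-1}$, computed for $[a',b']$, still exceeds $\tau$.

### C.1 PRELIMINARIES

**Lemma C.1.** *There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,k$, with nonzero adjacent off-diagonal entries and spectrum in $[a',b']$, such that*

$$(J^{-1})_{0,0}=(J^{-1})_{k,k},\qquad (J^{-1})_{0,k}=\tau'_{k-1}/2.$$

*Proof.* Let $t_0<\dots<t_k$ be the alternation points for the best approximation of $1/x$ of degree at most $k-1$ on $[a',b']$. Let $\psi(t_i)=\pm1$ be the sign of the error. Let $\mu$ be the probability measure with masses proportional to $\prod_{l\ne i}|t_i-t_l|^{-1}$.

By the formula for divided differences, $\psi$ is orthogonal in $L^2(\mu)$ to all polynomials of degree below $k$. It is therefore the last orthonormal polynomial, up to sign, and $\int x^{-1}\psi\,d\mu=\tau'_{k-1}/2$. Take $J$ to be multiplication by $x$ in the orthonormal polynomial basis that starts with $1$ and ends with $\psi$. The diagonal identity follows from $\psi^2=1$. ∎

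**A Regression with a Hidden Sign.** Set

$$P=\Big\lfloor\frac{p-2}{2k-2}\Big\rfloor,\qquad d_0=\frac d{8k},\qquad \nu=\frac{d_0}P.$$

For large $d_*$ we have $\nu\le d/(2p)$. Draw $w_1,\dots,w_{k-1}\in\mathbb R^P$ with independent entries. Each entry is $0$ with probability $1-\nu$, and is otherwise $\pm d_0^{-1/2}$ with a uniform sign.

For each sample, draw $(F_0,\dots,F_k)\sim\mathcal N(0,J-a_0I)$ and independent standard Gaussian noises $\xi_i$. Define

$$U_0=F_0+\sqrt{a_0}\,\xi_0,\qquad U_k=F_k+\sqrt{a_0}\,\xi_k,\qquad U_i=F_iw_i+\sqrt{a_0}\,\xi_i\in\mathbb R^P\quad(0<i<k).$$

The covariates are the coordinates of $U_1,\dots,U_{k-1}$. For a sign $\theta\in\{\pm1\}$, the response is

$$U^\theta=\cos\phi\;U_0+\theta\sin\phi\;U_k.$$

Each covariate $\ell$ receives a score, from $Q_1$ if its entry $w_\ell$ is nonzero and from $Q_0$ otherwise.

Suppose first that every $\|w_i\|=1$. Then $(U_0,\langle w_1,U_1\rangle,\dots,\langle w_{k-1},U_{k-1}\rangle,U_k)$ has covariance $J$, and the remaining directions are independent noise. At $\phi=\pi/4$, the reciprocal residual variance of $U^\theta$ given the covariates is

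$$(J^{-1})_{0,0}+\theta\,\tau'_{k-1}/2.$$

The regression vector on block $i$ is $w_i$ times the $i$th entry of

$$J_\circ^{-1}\big(\cos\phi\,J_{0,1}e_1+\theta\sin\phi\,J_{k-1,k}e_{k-1}\big),$$

where $J_\circ$ is the interior submatrix of $J$. The inverse of an irreducible positive definite tridiagonal matrix has no zero entries. We can therefore fix $\phi$ near $\pi/4$ so that all these coefficients are nonzero and the two reciprocal variances differ by more than $\tau$.

By continuity, there is a constant $c'>0$ such that the following properties hold on the event

$$\mathcal G=\Big\{\max_i\big|\|w_i\|^2-1\big|\le c'\Big\}:$$

- The joint covariance of the response and covariates has spectrum in a fixed compact subinterval of $(a,b)$.
- The reciprocal residual variance for $\theta=1$ exceeds that for $\theta=-1$ by more than $\tau$, even if the two use different vectors $w_i$.
- The regression is supported exactly on the nonzero entries of the $w_i$. There are at most $d-1$ of these, and their weights are of order $d^{-1/2}$.

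Also, $\Pr(\mathcal G)\to1$ as $d\to\infty$.

The next lemma allows us to remove the unknown supports from the analysis. For $z\in\{\pm1\}^I$ and $T\subseteq I$, write $z_T=\prod_{r\in T}z_r$.

**Lemma C.2.** *Let $e\in[0,1]$ and $\rho\in[0,\infty)^I$ with $\|\rho\|^2\le1/2$. Define two channels with input $z\in\{\pm1\}^I$.*

- *$\mathcal K$ outputs $\iota\,(\rho_rz_r)_{r\in I}$ plus standard Gaussian noise. Here $\iota=0$ with probability $1-e$, and otherwise $\iota$ is a uniform sign.*
- *$\mathcal K'$ selects at most one nonempty set $T$ of even size, with probabilities $p_T=3e^2\prod_{r\in T}\rho_r^2$, and outputs $(T,z_T)$.*

*Then $\chi^2(\mu\mathcal K\|\mu'\mathcal K)\le\chi^2(\mu\mathcal K'\|\mu'\mathcal K')$ for all input laws $\mu,\mu'$.*

*Proof.* The probabilities are valid because $\sum_Tp_T\le3\{\cosh(1/2)-1\}<1$. Relative to standard Gaussian measure, the output density of $\mathcal K$ is

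$$\Lambda_z(o)=1-e+e\exp(-\|\rho\|^2/2)\cosh\Big(\sum_r\rho_rz_ro_r\Big)\ge\exp(-1/4).$$

A Gaussian integral gives

$$\mathbb E[\Lambda_z\Lambda_{z'}]=1-e^2+e^2\prod_r\cosh(\rho_r^2)\sum_{|T|\text{ even}}z_Tz'_T\prod_{r\in T}\tanh(\rho_r^2).$$

Put $\Delta_T=\mathbb E_\mu z_T-\mathbb E_{\mu'}z_T$, so that $\Delta_\emptyset=0$. Bound the denominator of $\chi^2$ by the first display and expand its numerator by the second. Since $\exp(1/4)\prod_r\cosh(\rho_r^2)\le3$,

$$\chi^2(\mu\mathcal K\|\mu'\mathcal K)\le\sum_Tp_T\Delta_T^2.$$

The $\chi^2$ divergence between two sign variables is at least the squared difference of their means. The right side is therefore at most $\chi^2(\mu\mathcal K'\|\mu'\mathcal K')$. ∎

**Lemma C.3.** *If $n\le c\min\{d,m^{1-1/k}\}$ and $c$ is small enough, the joint laws of the $n$ regression samples and the scores under $\theta=1$ and $\theta=-1$ are within $1/20$ in total variation.*

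*Proof.* Take $\theta$ uniform. For an observation $O$, put $\Psi(O)=\mathbb E\{(\mathbb E[\theta\mid O])^2\}$. The total variation distance is at most $\sqrt{\Psi(O)}$, and further observations can only increase $\Psi$.

*Step 1: a more informative experiment.* The Cholesky factor $\mathsf C$ of $J-a_0I$ is lower bidiagonal. Stacking the samples, write

$$F_i=\mathsf C_{i,i-1}g_{i-1}+\mathsf C_{i,i}g_i,$$

where $g_0,\dots,g_k\in\mathbb R^n$ are independent standard Gaussian vectors and the first term is absent for $i=0$.

Reveal the scores, $g_0$, $\theta g_{k-1}$, and the absolute values of all entries of $g_0,\dots,g_{k-1}$. For each covariate $\ell$ in block $i$, also reveal

$$O_\ell=\sqrt{b/a}\;w_\ell\,(g_{i-1},g_i)+\mathcal N(0,I_{2n}),$$

with independent noises.

The original data can be simulated from these observations. For the response, $\theta g_k$ and $\theta\xi_k$ are independent standard Gaussians, independent of everything revealed. For covariate $\ell$, a linear combination of the two halves of $O_\ell$ equals $w_\ell F_i$ plus noise of variance $(a/b)(J_{i,i}-a_0)\le a_0$, and we add the missing noise.

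*Step 2: conditioning.* Index the entries of $g_0,\dots,g_{k-1}$ by $r$, and call the entries of $g_i$ *layer $i$*. Write $z_r$ for the sign of entry $r$ and $\rho_r=\sqrt{b/(ad_0)}\,|g_r|$.

Let $e_\ell$ be the probability that $w_\ell\ne0$ given its score. Because $\nu/(1-\nu)\le d/p$, it is at most $\eta$ evaluated at that score. Hence $\mathbb Ee_\ell^2=\nu\,\mathbb E_{Q_1}e_\ell\le\nu\bar\eta$. By Markov's inequality, with probability at least $0.999$,

$$\sum_r\rho_r^2\le\frac{C'n}d,\qquad \sum_r\rho_r^4\le\frac{C'n}{d^2},\qquad \sum_\ell e_\ell^2\le C'd\bar\eta. \tag{11}$$

Condition on magnitudes and scores satisfying (11). For small $c$, the first sum is at most $1/2$. The signs $z_r$ and $\theta$ remain independent and uniform. Given the signs, the $O_\ell$ are independent outputs of channels $\mathcal K$ as in Lemma C.2, each acting on two consecutive layers.

*Step 3: replacing the channels.* Fix $\ell$, and let $O$ collect all other observations. Let $\mu'$ be the law of the input of channel $\ell$ given $O$. Let $\mu$ be its law given $O$ and $\theta=1$. Bayes' rule gives

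$$\Psi(O,O_\ell)=\Psi(O)+4\,\mathbb E\big[\Pr(\theta=1\mid O)^2\,\chi^2(\mu\mathcal K\|\mu'\mathcal K)\big].$$

By Lemma C.2, replacing $\mathcal K$ with $\mathcal K'$ does not decrease $\Psi$. Make this replacement for each covariate in turn.

We now observe the signs in layer $0$, the products $\theta z_r$ in layer $k-1$, and some randomly selected even parities. Join two indices if they belong to a common selected set.

Suppose that no path joins layer $0$ to layer $k-1$. Negate $\theta$ and all signs in components meeting layer $k-1$. Every observation is unchanged, so the conditional mean of $\theta$ is zero. Thus $\Psi$ is at most the probability that such a path exists.

*Step 4: counting paths.* A shortest such path has length $l\ge k-1$. Its edges come from distinct covariates, since each covariate selects at most one set and a repeated set would give a shortcut.

The set selected by $\ell$ contains two given indices $r,r'$ with probability at most

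$$3e_\ell^2\rho_r^2\rho_{r'}^2\exp(1/2)\le5e_\ell^2\rho_r^2\rho_{r'}^2.$$

Selections are independent across covariates. A union bound and (11) therefore bound the probability of a path by

$$\sum_{l\ge k-1}\Big(\sum_r\rho_r^2\Big)^2\Big(\sum_r\rho_r^4\Big)^{l-1}\Big(5\sum_\ell e_\ell^2\Big)^l\le C''n\sum_{l\ge k-1}\Big(\frac{C''n}m\Big)^l\le C'''\frac{n^k}{m^{k-1}}.$$

Removing the conditioning gives $\Psi\le0.001+C'''c^k\le1/400$ for small $c$. ∎

### C.2 PROOF OF THEOREM 5.2

Take two independent copies of the regression, attached to nodes $u$ and $v$. Their covariates form $Z$, padded with independent $\mathcal N(0,a_0)$ variables so that $|Z|=p-2$. Being Gaussian, this block is an LBN in any fixed order. Condition both copies on $\mathcal G$.

Under the first hypothesis, $X_u$ is its response with sign $+1$, and $X_v$ is its response with sign $-1$ plus $d^{-1/2}X_u$. Under the second hypothesis, interchange the roles of $u$ and $v$. The edge is $u\to v$ under the first hypothesis and $v\to u$ under the second.

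For large $d_*$, the added edge keeps the spectrum in $[a,b]$. It can only decrease the score of the child given $Z$, so Assumption 2 holds. Both nodes have at most $d$ parents, with the stated weights. The score of $\{u,v\}$ has law $Q_1$ under both hypotheses. Scores that belong to neither regression have law $Q_0$.

We bound the total variation distance between the two hypotheses in three steps.

1. Delete the term of weight $d^{-1/2}$, keeping the scores. The Kullback–Leibler divergence is at most $nb/(2ad)$. By Pinsker's inequality, this costs at most $1/20$ per hypothesis when $c$ is small.
2. Remove the conditioning on $\mathcal G$. This costs at most $1/20$ per hypothesis when $d_*$ is large.
3. What remains is a pair of independent regressions with signs $(1,-1)$ or $(-1,1)$. By Lemma C.3, the distance is at most $2/20$.

The total is at most $0.3$. An ordering determines the relative position of $u$ and $v$, so its average error probability is at least $(1-0.3)/2>1/3$. Some network in the two mixtures has at least this error. ∎

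## D PROOF FOR PROPOSITION 5.4

Let $\sigma^2=(a+b)/2$, and let $X_\circ$ consist of $p-2$ independent $\mathcal N(0,\sigma^2)$ source nodes. Form $d-1$ disjoint groups of $P=\lfloor(p-2)/(d-1)\rfloor$ sources. The hypothesis forces $p\ge40d^2$, so $P\ge p/(4d)$.

Let $w$ equal $(d-1)^{-1/2}$ at one uniformly chosen position in each group, and $0$ elsewhere. With independent $\mathcal N(0,\sigma^2)$ errors, set

$$X_u=\beta\langle w,X_\circ\rangle+\epsilon_u,\qquad X_v=\beta X_u-\beta^2\langle w,X_\circ\rangle+\epsilon_v.$$

For the second hypothesis, interchange $u$ and $v$. For a small constant $\beta=\beta(a,b)>0$, Assumption 1 holds. The layerwise gap is $\tau_*=\sigma^{-2}\beta^2/(1+\beta^2)$.

The marginal law of $(X_u,X_v)$ is the same under both hypotheses. Define a reference law that keeps this marginal and makes it independent of $X_\circ$. Under the reference law, $\{u,v\}$ is scored from $Q_1$ and all other pairs from $Q_0$.

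After whitening, the cross-covariance between $X_\circ$ and $(X_u,X_v)$ is $\rho\,we^\top$. Here $e\in\mathbb R^2$ is a fixed unit vector, and $\rho^2\le1/2$ for small $\beta$.

Let $w,w'$ be independent draws, and let $U\sim\mathrm{Bin}(d-1,1/P)$ be the size of their common support. Write $\Xi=1+\chi^2(Q_1\|Q_0)$. Under the reference law, the product of their likelihood ratios has expectation

$$(1-\rho^2\langle w,w'\rangle)^{-n}\,\Xi^{2U}\le\big(\Xi^2\exp\{n/(d-1)\}\big)^U.$$

Averaging over $U$, the $\chi^2$ divergence of either hypothesis from the reference law is at most

$$\exp\Big(\frac{4d^2\Xi^2\exp\{n/(d-1)\}}p\Big)-1\le\exp(0.1)-1<\frac19.$$

Each hypothesis is therefore within $1/6$ of the reference law in total variation. The two are within $1/3$ of each other, and every procedure has error probability at least $1/3$ on some network. ∎
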